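# How Small a Within-Cluster Variance Can Be Estimated in Nonparametric Regression with Random Intercepts?

Claude

*Autonomous unpublished manuscript*

**Abstract:** We find the minimax rate for estimating the within-cluster variance $\sigma_\varepsilon^2$ in a nonparametric random intercept model, uniformly down to $\sigma_\varepsilon^2=0$. There are $n$ clusters of fixed size, and the regression function has Hölder smoothness $s$. The scalar covariates are random with bounded bivariate densities, one of which is Lipschitz and bounded away from zero. Under normality, with between-cluster variance at least $n^{-2s}$, the rate is $Tn^{-1/2}+(T/n)^{4s/(4s+1)}$, where $T=\sigma_\varepsilon^2+n^{-2s}$. One estimator attains it for all $\sigma_\varepsilon^2$ and needs only bounded kurtosis. For $s=2$, the variance can be estimated with vanishing relative error exactly when it is of larger order than $n^{-40/9}$. Without random intercepts, larger order than $n^{-6}$ suffices.

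*Key words and phrases:* Clustered data, minimax lower bound, random graph, small noise, U-statistic, variance components.

## 1. Introduction

Suppose that $n$ clusters, each of fixed size $J\ge2$, are observed according to

$$Y_{ij}=\alpha_i+m(X_{ij})+\varepsilon_{ij},\qquad i=1,\dots,n,\quad j=1,\dots,J. \tag{1}$$

Here $m$ is an unknown smooth function, and the intercepts $\alpha_i$ and errors $\varepsilon_{ij}$ have variances $\sigma_\alpha^2$ and $\sigma_\varepsilon^2$. Ruckstuhl, Welsh and Carroll (2000) studied whether the covariance structure of (1) can be used to improve the pooled estimator of $m$, which ignores the clusters. They regarded the variance components as known, because fixed variance components can be estimated at rate $n^{-1/2}$. Lin and Carroll (2000), Wang (2003) and Chen, Fan and Jin (2008) continued the study of $m$. In particular, Wang's estimator replaces the factor $\sigma_\alpha^2+\sigma_\varepsilon^2$ in the variance of the pooled estimator by a factor between $\sigma_\varepsilon^2$ and $2\sigma_\varepsilon^2$.

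The covariance structure is thus most useful when $\sigma_\varepsilon^2$ is small. An absolute error of $n^{-1/2}$ in $\sigma_\varepsilon^2$ then says little. The inverse covariance matrix has eigenvalue $\sigma_\varepsilon^{-2}$, and standard errors are roughly proportional to $\sigma_\varepsilon$, so relative error is what matters. We determine how small $\sigma_\varepsilon^2$ can be before relative error $n^{-1/2}$ becomes impossible, and how small it can be before relative consistency becomes impossible.

For smoothness $s$, both answers follow from the rate

$$\rho_n(v)=Tn^{-1/2}+(T/n)^{4s/(4s+1)},\qquad T=v+n^{-2s}. \tag{2}$$

We show that this is the order of the smallest possible error near $\sigma_\varepsilon^2=v$. For two derivatives, the smoothness used by Ruckstuhl, Welsh and Carroll, it has the following three forms.

| Within-cluster variance | Minimax error |
|---|---|
| $v\ge n^{-7/2}$ | $vn^{-1/2}$ |
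| $n^{-4}\le v\le n^{-7/2}$ | $(v/n)^{8/9}$ |
| $0\le v\le n^{-4}$ | $n^{-40/9}$ |

The closest earlier work concerns independent observations. Hall and Carroll (1989) and Wang, Brown, Cai and Levine (2008) examined the effect of an unknown mean on variance estimation. For a constant variance and equally spaced covariates, the minimax error is $n^{-1/2}+n^{-2s}$. Robins, Li, Tchetgen and van der Vaart (2008) observed that random covariates supply unusually close pairs. Shen, Gao, Witten and Han (2020) proved that the random design rate is $n^{-1/2}+n^{-4s/(4s+1)}$. Aronow and Lopatto (2026) and Dobriban, Mukherjee, Robins and Wang (2026) treat multivariate covariates with rough densities.

These rates describe noise of constant order. For $v\ge n^{-2s}$, (2) is the rate of Shen et al. with the noise level inserted. The main new feature is that the rate stops improving at $v=n^{-2s}$. Below that level, the part of $m$ which the data cannot resolve acts as measurement error. It enters each response through the other members of its cluster, so comparing close covariates does not remove it.

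In Section 2 we estimate $m$, up to a constant, with an error that does not involve $\sigma_\alpha^2$ and has the optimal order even when $\sigma_\varepsilon^2=0$. Section 3 gives the variance estimator and the matching lower bound. Section 4 shows that the threshold changes if we remove the intercepts or condition on the covariates. Proofs are in the Appendix.

The results use the conditions below, in which $s,L,c_0>0$ and $C_0\ge3$ are given constants.

**C-1** $m$ belongs to the Hölder ball $\mathcal H$ on $[0,1]$. That is, with $q=\lceil s\rceil-1$, its derivatives of orders $0,\dots,q$ are bounded by $L$, and $|m^{(q)}(x)-m^{(q)}(y)|\le L|x-y|^{s-q}$.

**C-2** The vectors $(X_{i1},\dots,X_{iJ})\in[0,1]^J$ are independent and identically distributed, and independent of the intercepts and errors. For $j\ne l$, the pair $(X_{ij},X_{il})$ has a density bounded by $C_0$.

**C-3** The density of $(X_{i1},X_{i2})$ is at least $c_0$ on $[0,1]^2$, and is Lipschitz with constant $C_0$ in each argument.

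**C-4** The $\varepsilon_{ij}$ are independent and identically distributed, with mean zero, variance $\sigma_\varepsilon^2\ge0$ and $E\varepsilon_{ij}^4\le C_0\sigma_\varepsilon^4$.

Our estimators do not use the design density, and their error bounds need no assumption on the distribution of the intercepts. The lower bounds hold even if the design distribution and $\sigma_\alpha^2$ are known. For these we add normality.

**C-5** The $\alpha_i$ and $\varepsilon_{ij}$ are independent mean zero normal variables, and $\sigma_\alpha^2\ge n^{-2s}$.

Throughout, $c$ and $C$ are positive constants depending only on $(s,L,J,c_0,C_0)$, and $n$ exceeds such a constant. In particular, the variance components may vary with $n$. We write $\|\cdot\|_\ell$ and $\langle\cdot,\cdot\rangle$ for Lebesgue norms and the inner product, and put $m^\circ=m-\int_0^1m$.

## 2. Multi-Step Estimation of the Regression Function

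Take the first two observations in each cluster and put them in random order. Call their covariates $U_i,U_i'$ and the difference of their responses $D_i$. Then

$$D_i=m(U_i)-m(U_i')+e_i,$$

where $e_i$ is independent of $(U_i,U_i')$, with mean zero and variance $2\sigma_\varepsilon^2$. The density $p$ of $(U_i,U_i')$ is symmetric. We denote its marginal by $f$.

For $M$ a power of two, divide $[0,1]$ into $M$ equal cells. Let $\mathcal P_M$ be the space of functions which are polynomials of degree at most $q$ on each cell. Let $\Pi_M$ be the orthogonal projection of $L^2[0,1]$ onto $\mathcal P_M$, and let $K_M(x,y)$ be its kernel.

We smooth residuals repeatedly, at increasing resolution. Fix a power of two $M_0$ and an integer $k_0$. Given a final resolution $M$, let $M_1,M_2,\dots$ be the list $M_0,2M_0,4M_0,\dots,M$ with each entry repeated $k_0$ times. Put $b=\lfloor n/(6k_0M)\rfloor$ and $\eta=1/C_0$. Start from $\hat m^{(0)}=0$. At step $t$, take $bM_t$ unused clusters and, summing over them, set

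$$\hat m^{(t)}=\hat m^{(t-1)}+\frac{\eta}{2bM_t}\sum_i\{K_{M_t}(\cdot,U_i)-K_{M_t}(\cdot,U_i')\}\{D_i-\hat m^{(t-1)}(U_i)+\hat m^{(t-1)}(U_i')\}. \tag{3}$$

The last iterate, $\hat m_M$, uses at most $n/3$ clusters.

**Theorem 1.** *Assume C-1–C-4. There are constants $M_0,k_0,c_1$ such that, for every power of two $M\in[M_0,c_1n]$, the error $r=m^\circ-\hat m_M$ satisfies*

$$(E\|r\|_4^4)^{1/4}\le C\{M^{-s}+\sigma_\varepsilon(M/n)^{1/2}\}. \tag{4}$$

*For every fixed function $g$ with Lipschitz constant at most one,*

$$(E\langle r,g\rangle^2)^{1/2}\le C(M^{-s}+\sigma_\varepsilon)M^{-1/2}. \tag{5}$$

*If C-5 also holds and $\sigma_\varepsilon\le1$ is known, then*

$$\inf_{\hat m}\sup_{m\in\mathcal H}E\|\hat m-m^\circ\|_2^2\asymp(\sigma_\varepsilon^2/n)^{2s/(2s+1)}+n^{-2s}. \tag{6}$$

Thus the shape of $m$ can be estimated at the same rate as if the intercepts had been observed. Rates of the form (6) are familiar when function values are observed directly; see Kohler and Krzyżak (2013) for the noiseless case and DeVore, Nowak, Parhi, Petrova and Siegel (2025) for the dependence on the noise level.

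The construction combines three existing ideas. Correcting a response by the residuals of its cluster underlies the two-step estimator of Ruckstuhl, Welsh and Carroll (2000) and the estimator of Wang (2003). Differencing is standard for panel data (Henderson, Carroll and Li (2008)). Refitting residuals on geometrically growing samples is the multilevel method of Krieg (2019).

## 3. Estimation of the Within-Cluster Variance

### 3.1. A corrected residual estimator

Let $\hat m=\hat m_M$, where $M$ is the largest power of two not exceeding $c_1n$. Define the residuals

$$R_i=D_i-\hat m(U_i)+\hat m(U_i').$$

Half the mean of the $R_i^2$ overestimates $\sigma_\varepsilon^2$, because it includes the error in $\hat m$. We estimate this excess from products of residuals in different clusters with nearly equal covariates.

From the unused clusters, take two groups of size $n'=\lfloor n/3\rfloor$. From the first, compute the histogram $\tilde f$ of the $U_i$ on $N_0$ equal cells, where $N_0$ is the power of two in $(n^{1/2}/2,n^{1/2}]$. Using the same group, put

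$$\hat f=\max(\tilde f,c_0/2),\qquad \hat T=n^{-2s}+\frac1{n'}\sum_iR_i^2.$$

Let $N$ be the smallest power of two which is at least $\max\{n,(n/\hat T)^{2/(4s+1)}\}$. With sums over the second group, define

$$\hat\sigma_\varepsilon^2=\frac1{2n'}\sum_iR_i^2-\frac1{n'(n'-1)}\sum_{i\ne k}\frac{K_N(U_i,U_k)}{\hat f(U_i)}R_iR_k. \tag{7}$$

The correction is a projection U-statistic of the kind used for quadratic functionals by Laurent (1996) and Robins et al. (2008).

**Theorem 2.** *Under C-1–C-4, for every $\sigma_\varepsilon^2\ge0$,*

$$\sup_{m\in\mathcal H}E|\hat\sigma_\varepsilon^2-\sigma_\varepsilon^2|\le C\rho_n(\sigma_\varepsilon^2).$$

When $\sigma_\varepsilon^2\le n^{-2s}$, this bound is of order $n^{-\kappa}$, where

$$\kappa=2s+\frac{2s}{4s+1}.$$

By (6), this is smaller by a power of $n$ than the minimax squared error for $m^\circ$. The estimator can therefore measure noise which is much smaller than the error in the fitted curve.

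### 3.2. The lower bound

Our main result is that no estimator improves on this order, even if it uses all $J$ observations in each cluster. The bound holds for each design separately.

**Theorem 3.** *Fix any design distribution satisfying C-2 and any $\sigma_\alpha^2\ge n^{-2s}$, and assume C-5. For every $v\ge0$ and every estimator $\tilde\sigma^2$,*

$$\sup_{m\in\mathcal H}\ \sup_{v\le\sigma_\varepsilon^2\le v+\rho_n(v)}P\{|\tilde\sigma^2-\sigma_\varepsilon^2|\ge c\rho_n(v)\}\ge\frac14.$$

Since $\rho_n(v)\le2T$, we have $\rho_n\{v+\rho_n(v)\}\le3\rho_n(v)$. Theorems 2 and 3 therefore match up to constants.

The reason for the term $n^{-2s}$ in $T$ is as follows. Suppose that we wish to change one response and no other, without using the errors. We raise the intercept of its cluster. We then lower $m$ near the other covariates of that cluster, over intervals whose length is a small multiple of $1/n$. This disturbs any other clusters with covariates in those intervals, so we raise their intercepts and continue.

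The process is dominated by a subcritical branching process and soon stops. Functions in $\mathcal H$ can vary by order $n^{-s}$ on such intervals. Each response therefore carries an uncertainty of order $n^{-s}$ of its own, however close its covariate is to that of another cluster. Appendix A.3 makes this precise.

**Corollary.** *Assume C-1–C-5, and let $v_n>0$. In each statement, uniformity is over $m\in\mathcal H$ and $\sigma_\varepsilon^2\ge v_n$.*

*(a) An estimator with $\tilde\sigma^2/\sigma_\varepsilon^2-1=o_P(1)$ uniformly exists if and only if $n^\kappa v_n\to\infty$.*

*(b) An estimator with $\tilde\sigma^2/\sigma_\varepsilon^2-1=O_P(n^{-1/2})$ uniformly exists if and only if $\liminf n^{2s-1/2}v_n>0$.*

*Whenever such an estimator exists, (7) is one.*

## 4. The Roles of Clustering and Random Design

The exponent $\kappa$ reflects both the presence of the intercepts and the fact that $m$ is fixed before the covariates are drawn.

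**Theorem 4.** *(a) Assume C-1–C-4 with all $\alpha_i=0$, and put $s_1=\min(s,1)$. If $n^{2s+2s_1}v_n\to\infty$, there is an estimator with $\tilde\sigma^2/\sigma_\varepsilon^2\to1$ in probability, uniformly over $m\in\mathcal H$ and $\sigma_\varepsilon^2\ge v_n$.*

*(b) Assume C-2 and C-5, with $s>1/2$ and fixed $\sigma_\alpha^2>0$. Put $v_n=cn^{-2s}(\log n)^{-2}$ for a sufficiently small $c$. For large $n$, with probability at least $4/5$, the covariates $\mathbf X$ are such that every estimator satisfies*

$$\sup_{m\in\mathcal H}\ \max_{\sigma_\varepsilon^2\in\{0,v_n\}}P\{|\tilde\sigma^2-\sigma_\varepsilon^2|\ge v_n/2\mid\mathbf X\}\ge\frac14.$$

For every $s>0$ we have $2s<\kappa<2s+2s_1$. When $s=2$, these exponents are $4$, $40/9$ and $6$. Random intercepts thus raise the threshold by a power of $n$, even if their variance is only $n^{-2s}$. Requiring a guarantee conditional on the covariates raises it by a further power.

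## 5. Discussion

For fixed variance components, the random intercept in (1) affects the estimation of a smooth $m$ only through constants. Theorem 1 shows that this remains true for the shape of $m$ however small $\sigma_\varepsilon^2$ becomes. It does not remain true for $\sigma_\varepsilon^2$ itself. With two derivatives, the parametric relative rate extends down to $n^{-7/2}$ and no further, and relative consistency is lost at $n^{-40/9}$.

The results concern orders of magnitude, with known smoothness, fixed cluster size and a scalar covariate. The estimator (7) splits the sample and uses only two observations per cluster, so we do not expect its constant to be good. We have not determined the rate when $0<\sigma_\alpha^2<n^{-2s}$, and we do not claim that the condition in Theorem 4(a) is necessary.

## Appendix

### A.1. Proof of Theorem 1

We use the following elementary properties of piecewise polynomial projection. The kernel $K_M(x,y)$ vanishes unless $x$ and $y$ share a cell, is bounded by $CM$, and integrates to one in either argument. Hence $\Pi_M$ is bounded on every $L^\ell$, uniformly in $M$. It commutes with multiplication by functions which are constant on cells. Finally,

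$$\|m-\Pi_Mm\|_\infty\le CM^{-s},\qquad \|g-\Pi_Mg\|_\infty\le C\operatorname{Lip}(g)/M.$$

Define the self-adjoint operators

$$Bg(x)=\int p(x,y)g(y)\,dy,\qquad Ag=fg-Bg,\qquad \Gamma=I-\eta A.$$

Then $E[\{g(U)-g(U')\}\phi(U)]=\langle Ag,\phi\rangle$ and $E\{g(U)-g(U')\}^2=2\langle g,Ag\rangle$.

Suppose that $r=m^\circ-\hat m$ with $\hat m\in\mathcal P_M$. We claim that, for $\ell=2,4$,

$$\|(I-\Pi_M)Ar\|_\ell\le C(M^{-s}+M^{-1}\|r\|_\ell). \tag{8}$$

Indeed, if $f_M$ is the cellwise average of $f$, then $(I-\Pi_M)(f_Mr)=f_M(I-\Pi_M)m$. Also $\|f-f_M\|_\infty\le C/M$ and $\operatorname{Lip}(Br)\le C\|r\|_1$. These three facts give (8).

If $\int g=0$, then $\int\Gamma g=0$ and

$$\Gamma g(x)=\{1-\eta f(x)\}g(x)+\eta\int\{p(x,y)-c_0\}g(y)\,dy.$$

The right side applies a nonnegative symmetric kernel with total mass $\theta=1-\eta c_0\in(0,1)$ at each $x$. Consequently, for such $g$ and $1\le\ell\le\infty$,

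$$\|\Gamma g\|_\ell\le\theta\|g\|_\ell,\qquad \operatorname{Lip}(\Gamma g)\le\theta\operatorname{Lip}(g)+2\|g\|_\infty. \tag{9}$$

*Proof of (4).* Put $r_t=m^\circ-\hat m^{(t)}$. Each update in (3) integrates to zero, so $\int r_t=0$. By the symmetry of $p$, the update has conditional mean $\eta\Pi_{M_t}Ar_{t-1}$ given the earlier steps. Writing $\xi_t$ for the update minus this mean, we have

$$r_t=\Gamma r_{t-1}+\eta(I-\Pi_{M_t})Ar_{t-1}-\xi_t. \tag{10}$$

Condition on the earlier steps and let $R=r_{t-1}(U)-r_{t-1}(U')+e$. For a cell $I$, put $w_I=M_tE[R^41\{U\in I\}]$. At $x\in I$, a summand in (3) has fourth moment at most $CM_t^3w_I$. By the Cauchy–Schwarz inequality, its second moment is at most $CM_tw_I^{1/2}$. There are $bM_t$ independent summands, so

$$E\xi_t(x)^4\le C(b^{-3}+b^{-2})w_I.$$

Integration gives $E\|\xi_t\|_4^4\le Cb^{-2}ER^4\le Cb^{-2}(\|r_{t-1}\|_4^4+\sigma_\varepsilon^4)$.

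Now let $\nu_t=(E\|r_t\|_4^4)^{1/4}$, with unconditional expectation. From (8)–(10),

$$\nu_t\le(\theta+CM_0^{-1}+Cb^{-1/2})\nu_{t-1}+C(M_t^{-s}+\sigma_\varepsilon b^{-1/2}).$$

Choose $M_0$ large and $b_0$ a large integer so that, for $b\ge b_0$, the first bracket is at most $\theta_1=(1+\theta)/2$. Choose $k_0$ with $\theta_1^{k_0}\le2^{-s-1}$. Taking $c_1=1/(6k_0b_0)$ ensures $b\ge b_0$.

Since $M_t/M_u\le2^{1+(t-u)/k_0}$ for $0\le u\le t$, summing a geometric series gives

$$\theta_1^t+\sum_{u=1}^t\theta_1^{t-u}M_u^{-a}\le CM_t^{-a},\qquad 0\le a\le s+1/2. \tag{11}$$

As $\nu_0\le2L$, it follows that $\nu_t\le C(M_t^{-s}+\sigma_\varepsilon b^{-1/2})$ for every $t$. This proves (4), because $b\asymp n/M$.

*Proof of (5).* We may assume $\int g=0$. By (9), $g_k=\Gamma^kg$ satisfies

$$\|g_k\|_\infty+\operatorname{Lip}(g_k)\le C(k+1)\theta^k\le C\theta_1^k.$$

If $t$ is the last step, iteration of (10) yields

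$$\langle r_t,g\rangle=\langle r_0,g_t\rangle+\sum_{u=1}^t\big\{\eta\langle Ar_{u-1},(I-\Pi_{M_u})g_{t-u}\rangle-\langle\xi_u,g_{t-u}\rangle\big\}.$$

The first term in braces has root mean square at most $C\theta_1^{t-u}\nu_{u-1}/M_u$. The second is a conditionally centered average of $bM_u$ terms, each bounded before centering by $C\theta_1^{t-u}|R|$. Its root mean square is at most $C\theta_1^{t-u}(\nu_{u-1}+\sigma_\varepsilon)M_u^{-1/2}$. Since $\nu_{u-1}\le C(M_u^{-s}+\sigma_\varepsilon)$, (11) gives (5).

*Proof of (6).* For the upper bound, take $M\asymp\min\{c_1n,(n/\sigma_\varepsilon^2)^{1/(2s+1)}\}$ in (4).

For the lower bound, reveal the intercepts. On each of $M$ equal cells, place a smooth bump with integral zero, height $cM^{-s}$ and arbitrary sign. Assouad's lemma (Tsybakov (2009), Chapter 2) gives risk at least a constant times $M^{-2s}$, provided that changing one sign changes the law of the data by at most $1/2$ in total variation.

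This holds for $M=\lceil2C_0nJ\rceil$, because a given cell then contains no covariate with probability at least $1/2$. If $\sigma_\varepsilon>0$, it also holds for $M=\lceil(n/\sigma_\varepsilon^2)^{1/(2s+1)}\rceil$ and small $c$, because the Kullback–Leibler divergence is at most $Cc^2nM^{-2s-1}/\sigma_\varepsilon^2$. These choices give the two terms in (6). ∎

### A.2. Proof of Theorem 2

Write $r=m^\circ-\hat m$, $T=\sigma_\varepsilon^2+n^{-2s}$ and $T_r=\sigma_\varepsilon^2+\|r\|_4^2$. Apply (4), and apply (5) to $p(x,\cdot)/C_0$ for each $x$. Since $M\asymp n$,

$$ET_r^2\le CT^2,\qquad E\|Br\|_2^2\le CT/n. \tag{12}$$

*The resolution.* We have $E\hat T\le CT$, so Jensen's inequality gives

$$EN^{-2s}\le C(T/n)^{4s/(4s+1)}. \tag{13}$$

The event $\hat T<T/2$ is impossible if $\sigma_\varepsilon^2\le n^{-2s}$. Otherwise it requires the average of the $R_i^2$ to be below $\sigma_\varepsilon^2$, while its mean given $\hat m$ is at least $2\sigma_\varepsilon^2$. By Chebyshev's inequality, this has probability at most $CET_r^2/(n\sigma_\varepsilon^4)\le C/n$. Since $N\le2n^2$ always,

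$$EN\le C\{n+(n/T)^{2/(4s+1)}\}. \tag{14}$$

*The variance.* Condition on $\hat m$, $\hat f$ and $N$. The function $\hat f$ is constant on the $N$ cells, so the kernel of the U-statistic in (7) is symmetric. Its expectation given cluster $i$ is $R_i(\Pi_NAr)(U_i)/\hat f(U_i)$, which has second moment at most $CT_r^2$. The second moment of the kernel itself is at most

$$CN^2\sum_I\big(E[R^21\{U\in I\}]\big)^2\le CN\,ER^4\le CNT_r^2,$$

where the sum is over the $N$ cells. The first term in (7) has variance at most $CT_r^2/n$. The variance formula for U-statistics therefore bounds the conditional standard deviation of (7) by $CT_r(n^{-1/2}+N^{1/2}/n)$. By (12), (14) and the Cauchy–Schwarz inequality, its expectation is at most $C\rho_n(\sigma_\varepsilon^2)$.

*The bias.* The conditional bias of (7) is

$$\langle r,Ar\rangle-\int\frac{(\Pi_NAr)^2}{\hat f}=\left\{\langle r,Ar\rangle-\int\frac{(Ar)^2}{\hat f}\right\}+\int\frac{\{(I-\Pi_N)Ar\}^2}{\hat f}.$$

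Because $\hat m\in\mathcal P_N$, (8) bounds the last integral by $C(N^{-2s}+T_r/n^2)$. Its expectation is at most $C\rho_n(\sigma_\varepsilon^2)$, by (12) and (13).

On substituting $Ar=fr-Br$, the expression in braces becomes

$$\int r^2(\hat f-f)-\int\frac{r^2(\hat f-f)^2}{\hat f}+O(\|r\|_2\|Br\|_2). \tag{15}$$

The remainder has expected absolute value at most $CTn^{-1/2}$, by (12). Since $f\ge c_0$, we have $|\hat f-f|\le|\tilde f-f|$ and $|\hat f-\tilde f|\le C(\tilde f-f)^2$. The first two terms of (15) are thus bounded in absolute value by

$$\left|\int r^2(\tilde f-f)\right|+C\int r^2(\tilde f-f)^2.$$

The histogram is independent of $r$. Given $r$, the first integral has mean $O(\|r\|_2^2/N_0)$ and variance $O(\|r\|_4^4/n)$. For the second, use

$$\sup_xE\{\tilde f(x)-f(x)\}^2\le C(N_0/n+N_0^{-2})\le Cn^{-1/2}.$$

Hence (15) has expected absolute value at most $CTn^{-1/2}$. ∎

### A.3. Proof of Theorem 3

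We construct two priors on $\mathcal H$, paired with different error variances. One prior contains a rapidly varying part whose moments imitate normal noise. This device follows Wang et al. (2008) and, for random designs, Shen et al. (2020). Both priors also contain a part varying on the scale $1/n$. Together with the intercepts, this part conceals the difference between the hypotheses when there is too little error to do so.

We need two lemmas. The first concerns the covariates. Put

$$\beta=1/10,\qquad h_1=\beta/(4C_0J^2n),$$

and let $0<h_2\le h_1$. Call two observations *close* if their covariates differ by less than $2h_1$, and *very close* if they differ by less than $2h_2$. A *clump* is a maximal set of observations connected by chains of close pairs.

Form a bipartite multigraph $\mathcal G$ whose vertices are the clusters and the clumps. Each observation is an edge, joining its cluster to its clump. The *size* of a component of $\mathcal G$ is its number of clusters.

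**Lemma 1.** *Under C-2, $\mathcal G$ is a forest with probability at least $8/9$. The expected number of components of size $k$ is at most $n(e\beta)^{k-1}$. The expected number of these which contain a very close pair from different clusters is at most $k(h_2/h_1)n(e\beta)^{k-1}$.*

*Proof.* The probability that some cluster contains a close pair is at most $4C_0J^2nh_1=\beta$. Suppose that this does not occur, but that $\mathcal G$ has a cycle, where a double edge counts as a cycle.

Replace each passage of the cycle through a clump by a chain of close observations. This produces a *circuit*: a cyclic list of distinct observations in which each step joins either a close pair or two members of a cluster, and both kinds of step occur.

Take a shortest circuit. If two nonadjacent entries belonged to one cluster, joining them would split the circuit into two shorter cyclic lists, one of which would be a circuit. So entries from the same cluster are adjacent. There cannot be three of them, since the circuit would then have length three and no close step. The circuit therefore visits $k\ge2$ distinct clusters. It uses one or two consecutive observations from each, and two from at least one.

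There are at most $(nJ^2)^k$ choices of the clusters and of the observations by which each is entered and left. Fix a choice, and select a cluster contributing two observations. Given the other clusters, its two closeness constraints have probability at most $C_0(4h_1)^2$. The remaining $k-2$ constraints form a path through independent clusters, and have probability at most $(4C_0h_1)^{k-2}$. The probability of such a circuit is thus at most $\beta^k$. The first assertion follows from $\sum_{k\ge1}\beta^k=1/9$.

Next, link two clusters if an observation in one is close to an observation in the other. The components of this graph correspond to those of $\mathcal G$. Given one cluster, another is linked to it with probability at most $\beta/n$. Removing leaves in turn shows that a specified tree on $k$ clusters is present with probability at most $(\beta/n)^{k-1}$. By Cayley's formula, the expected number of components of size $k$ is at most

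$$\binom nk k^{k-2}(\beta/n)^{k-1}\le n(e\beta)^{k-1}.$$

If a component has a very close pair from different clusters, some spanning tree contains that link. There are fewer than $k$ choices of this link within a tree, and its probability bound is multiplied by $h_2/h_1$. ∎

For the second lemma, fix a smooth function $\chi\ge0$, supported on $[-1,1]$, with $\int\chi^4=1$. Let $d_H^2$ be the integrated squared difference of the square roots of two densities. For a vector $S$, let $|S|$ be its $\ell_1$ norm.

**Lemma 2.** *Let $W$ have independent coordinates, each either standard normal or with density $\chi^4$. Let $S,S'$ be mean zero random vectors independent of $W$. Then*

$$d_H^2(W+S,W+S')\le C(E|S|^4+E|S'|^4). \tag{16}$$

*If all mixed moments of $S$ and $S'$ of order less than an integer $Q$ agree, then*

$$d_H^2(W+S,W+S')\le C_Q(E|S|^Q+E|S'|^Q). \tag{17}$$

*The constants do not depend on the dimension.*

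*Proof.* Write the density of $W$ as $g^4$. It is a product of smooth, rapidly decreasing factors. Hence each partial derivative of $g$ of order at most two has $L^4$ norm at most $C$, and each partial derivative of $g^4$ of order $Q$ has $L^1$ norm at most $C_Q$, whatever the dimension.

Expand $Eg(\cdot-S)^4$ and $Eg(\cdot-S')^4$ by Taylor's formula with integral remainder of order $Q$. If the moments agree, the polynomial terms cancel. This proves (17), since $d_H^2$ is at most the $L^1$ distance.

For (16), put $\Delta(w)=g(w-S)-g(w)$ and $d(w)=\{E\Delta(w)^4\}^{1/4}$. Taylor's formula and $ES=0$ give

$$\|d\|_4^4\le CE|S|^4,\qquad\|E\Delta\|_4\le CE|S|^2.$$

The density of $W+S$ is $E(g+\Delta)^4$. We claim that, pointwise,

$$\big|\{E(g+\Delta)^4\}^{1/2}-g^2\big|\le4g|E\Delta|+11d^2.$$

Where $g\le d$, both terms on the left lie between $0$ and $4d^2$. Where $g>d$, expansion gives $|E(g+\Delta)^4-g^4|\le4g^3|E\Delta|+11g^2d^2$, and we divide by $g^2$. This proves the claim.

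Squaring, integrating and using $\|g\|_4=1$ gives $d_H^2(W+S,W)\le CE|S|^4$. The triangle inequality now gives (16). ∎

We turn to the theorem, with $T=v+n^{-2s}$. It suffices to find priors on $\mathcal H$, paired with variances $v$ and $v+\delta^2$, such that $c\rho_n(v)\le\delta^2\le\rho_n(v)$ and the two laws of the data are within $1/2$ in total variation. The error probabilities of any test then sum to at least $1/2$. So any estimator errs by at least $\delta^2/2$ with probability at least $1/4$ under one of the two laws, and hence for some $m\in\mathcal H$. Below, $\gamma>0$ is a small constant.

*The parametric range.* If $T>n^{1/2-2s}$, then $v\ge T/2$ and $\rho_n(v)\le2Tn^{-1/2}$. Take $m=0$ and $\delta^2=\gamma vn^{-1/2}$. Even with the intercepts revealed, the Kullback–Leibler divergence is at most $C\gamma^2$. This settles the case.

*The priors.* Now suppose $T\le n^{1/2-2s}$, so that $\rho_n(v)\asymp(T/n)^{4s/(4s+1)}$. Set

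$$h_2=h_1(Tn^{2s-1/2})^{2/(4s+1)}\le h_1,\qquad \delta=\gamma h_2^s,\qquad \lambda=\delta T^{-1/2}.$$

Then $h_2\asymp(T/n)^{2/(4s+1)}$, so $\delta^2$ has the required size. Moreover,

$$n^2h_2\lambda^4\le C\gamma^4,\qquad \lambda\le Cn^{-s/(4s+1)}. \tag{18}$$

Fix an integer $Q>(4s+1)/s$. Let $\zeta_k$ be independent copies of a bounded variable whose moments of order less than $Q$ are those of $N(0,1)$. Gauss–Hermite quadrature provides such a variable. Independently, let the $\omega_k$ be independent with density $\chi^4$. Choose a smooth $\phi$, supported in $(-1,1)$, with $\sum_{k\in\mathbb Z}\phi(x-k)^2=1$ for all $x$. Define

$$m_1(x)=c_2h_1^s\sum_k\omega_k\,\phi(x/h_1-k)^2,\qquad m_0(x)=m_1(x)+\delta\sum_k\zeta_k\,\phi(x/h_2-k).$$

The coefficients are bounded, and at most two terms of each sum are nonzero at any point. For small $c_2$ and $\gamma$, both functions therefore always belong to $\mathcal H$.

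Under hypothesis 0, take $m=m_0$ and $\sigma_\varepsilon^2=v$. Under hypothesis 1, take $m=m_1$ and $\sigma_\varepsilon^2=v+\delta^2$. Under hypothesis $a$, the responses can be written as

$$Y_{ij}=\alpha_i+m_1(X_{ij})+v^{1/2}\varepsilon_{ij}'+\delta Z_{ij}^{(a)}. \tag{19}$$

Here the $\varepsilon'_{ij}$ and $Z^{(1)}_{ij}$ are independent standard normal variables, and $Z_{ij}^{(0)}=\sum_k\zeta_k\phi(X_{ij}/h_2-k)$.

*Reduction to one tree.* Condition on covariates for which $\mathcal G$ is a forest. No bump is nonzero at observations from two different clumps. The responses in different components are thus independent under both hypotheses.

Consider a component of size $k$. Let $W$ list the variables $\alpha_i/\sigma_\alpha$, $\omega_l$ and $\varepsilon'_{ij}$ which enter its responses. There are at most $4kJ$ of them. On this component, (19) reads

$$Y=FW+\delta Z^{(a)},$$

where the matrix $F$ is the same under both hypotheses.

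We claim that $F$ has a right inverse $G$ whose entries are bounded in absolute value by $CT^{-1/2}$. If $v\ge n^{-2s}$, use $v^{-1/2}$ times the identity on the coordinates $\varepsilon_{ij}'$, and zero elsewhere.

If $v<n^{-2s}$, construct the column of $G$ for a given observation as follows. Delete the corresponding edge from the tree, and keep the part containing its cluster. Add one to the intercept of every cluster in this part. For every clump in this part, subtract $(c_2h_1^s)^{-1}$ from each $\omega_l$ whose bump is nonzero at an observation of the clump. Because the functions $\phi(\cdot/h_1-l)^2$ sum to one, this lowers $m_1$ by exactly one on these clumps and leaves it unchanged on the others.

The two changes cancel on every edge of the retained part, and edges of the other part are unaffected. The response on the deleted edge increases by one. The shifts in $W$ have sizes $\sigma_\alpha^{-1}\le n^s$ and $(c_2h_1^s)^{-1}\le Cn^s$. Since $n^s\le(2/T)^{1/2}$ in this case, the claim is proved.

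It follows that

$$Y=F(W+S^{(a)}),\qquad S^{(a)}=\delta GZ^{(a)}.$$

The vectors $S^{(a)}$ have mean zero and are independent of $W$. For $\ell\in\{4,Q\}$ they satisfy $E|S^{(a)}|^\ell\le C(k^2\lambda)^\ell$. Applying $F$ cannot increase Hellinger distance. By (16), the squared Hellinger distance between the hypotheses on this component is at most $Ck^8\lambda^4$.

If the component has no very close pair, its variables $Z_{ij}^{(0)}$ depend on disjoint sets of the $\zeta_l$. Each is a linear combination whose squared coefficients sum to one. Their mixed moments of order less than $Q$ are therefore those of independent standard normal variables. So the corresponding moments of $S^{(0)}$ and $S^{(1)}$ agree, and (17) gives the bound $Ck^{2Q}\lambda^Q$.

*Summation over trees.* Squared Hellinger distance is subadditive over independent components. When $\mathcal G$ is a forest, any very close pair comes from different clusters. Let $d_H(\mathbf X)$ be the distance between the two conditional laws of all the responses. Lemma 1 and (18) give

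$$\begin{aligned}E[d_H^2(\mathbf X)1\{\mathcal G\text{ is a forest}\}]&\le Cn\sum_{k\ge1}(e\beta)^{k-1}\{k^{2Q}\lambda^Q+k^9(h_2/h_1)\lambda^4\}\\&\le Cn^{1-Qs/(4s+1)}+C\gamma^4.\end{aligned}$$

For small $\gamma$ and large $n$, this is at most $1/9$. The covariates have the same law under both hypotheses, and total variation is at most $d_H$. The total variation distance between the laws of the data is therefore at most $1/9+1/3<1/2$. ∎

### A.4. Proof of the Corollary

The ratio $\rho_n(v)/v$ decreases in $v$, and

$$\rho_n(v)/v\le n^{-1/2}+(n^{4s}v)^{-1/(4s+1)}+2n^{-\kappa}/v.$$

Since $\kappa<4s$, Theorem 2 gives sufficiency in (a). If $v\ge cn^{1/2-2s}$, then $T\asymp v$ and $\rho_n(v)/v=O(n^{-1/2})$. This gives sufficiency in (b).

By Theorem 3, every estimator has relative error at least $c\rho_n(v_n)/\{v_n+\rho_n(v_n)\}$ with probability at least $1/4$, for some admissible parameter. If $n^\kappa v_n$ is bounded along a subsequence, this quantity is bounded away from zero there, because $\rho_n(v_n)\ge n^{-\kappa}$. This gives necessity in (a).

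The same quantity is at least a constant times $(n^{4s}T)^{-1/(4s+1)}$, with $T=v_n+n^{-2s}$. Along any subsequence on which $n^{2s-1/2}v_n\to0$, this is of larger order than $n^{-1/2}$. This gives necessity in (b). ∎

### A.5. Proof of Theorem 4

(a) Use the estimator $\hat m$ of Section 3.1, with resolution $M\asymp n$. The assumption on $v_n$ allows us to choose a power of two $N$ with

$$N/n\to\infty,\qquad N/n^2\to0,\qquad n^{-2s}(n/N)^{2s_1}=o(v_n).$$

Among $n'$ unused clusters, consider the pairs $i<k$ for which $X_{i1}$ and $X_{k1}$ share one of $N$ equal cells. Let $\tilde\sigma^2$ be the average over these pairs of

$$\tfrac12\{Y_{i1}-\hat m(X_{i1})-Y_{k1}+\hat m(X_{k1})\}^2,$$

and zero if there are none.

The number of pairs has mean $\mu\asymp n^2/N\to\infty$ and variance $O(n^2/N+n^3/N^2)=o(\mu^2)$. By C-4, the sum of $(\varepsilon_{i1}-\varepsilon_{k1})^2/2$ over the pairs similarly has mean $\mu\sigma_\varepsilon^2$ and variance $o(\mu^2\sigma_\varepsilon^4)$.

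Let $m_M\in\mathcal P_M$ be the cellwise Taylor polynomial of $m^\circ$, and write $r=(m^\circ-m_M)+(m_M-\hat m)$. Across one of the $N$ cells, the first term changes by at most $CM^{-s}(M/N)^{s_1}$. The second is a polynomial of bounded degree on the enclosing cell of length $1/M$, so it changes by at most $CM/N$ times its root mean square on that cell. By (4), the expected sum of $\{r(X_{i1})-r(X_{k1})\}^2$ over the pairs is at most

$$C\mu(\sigma_\varepsilon^2+n^{-2s})(n/N)^{2s_1}=o(\mu\sigma_\varepsilon^2).$$

The cross term is negligible by the Cauchy–Schwarz inequality. All these bounds are uniform, which proves (a).

(b) By Lemma 1, with probability at least $8/9-o(1)$, the graph $\mathcal G$ is a forest whose components have size at most $C\log n$. Fix such covariates and draw independent errors $\varepsilon_{ij}\sim N(0,v_n)$.

Assign the value zero to one vertex of each tree, and solve outward for vertex values satisfying

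$$\varepsilon_{ij}=a_i+b_{\mathrm{clump}(i,j)}.$$

Each value is a signed sum of at most $C\log n$ distinct errors. With probability tending to one, all the values are therefore at most $Cv_n^{1/2}\log n$ in absolute value. This is at most $c_2h_1^s$ if the constant in $v_n$ is small.

On this event, give each bump $\phi(\cdot/h_1-l)^2$ the value $b$ of the clump on which it is nonzero, or zero if there is no such clump. The sum is a function $m\in\mathcal H$ with $m(X_{ij})=b_{\mathrm{clump}(i,j)}$. Off this event, put $m=0$.

Compare the responses $\alpha_i+m(X_{ij})$, which arise from a prior on $\mathcal H$ with zero error variance, with the responses $\alpha_i+\varepsilon_{ij}$, which have zero regression function and error variance $v_n$. Given errors in the above event, the two differ only by the shift $(a_1,\dots,a_n)$ of the normal intercepts. Their total variation distance is therefore at most $o(1)+Cn^{1/2-s}/\sigma_\alpha$, which tends to zero. The testing argument of Appendix A.3 completes the proof. ∎
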